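# The Price of Proper Learning under Instance and Label Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under instance and label dependent noise of level $\rho$, Im and Grigas (2023) bound the excess risk of empirical risk minimization by an irreducible error of order $\rho$ plus an estimation error of order $n^{-1/2}$. For the expected 0-1 risk, we determine how far any *proper* method, one that returns a member of the hypothesis class, can improve this guarantee. Consider any VC class that contains two opposite classifiers. Beyond the irreducible error $\rho/(2(1-\rho))$, the best proper estimation error equals the offset Gaussian complexity of the convex hull of the class, up to logarithmic factors and an additive $1/(n\rho)$. Least squares on rescaled labels attains it, and our main result is the matching lower bound. For halfspaces in $\mathbb R^\ell$ the rate is $n^{-(\ell+1)/(2\ell+1)}$. Improper methods have a strictly better exponent for every infinite VC class that is closed under negation. For two-sided thresholds they achieve $n^{-1}$, while proper methods cannot beat $n^{-2/3}$.

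## 1 Introduction

Training labels are often corrupted at a rate that depends on the example. When the rate depends only on the label and is known, a corrected loss removes the effect of the noise (Natarajan et al., 2013). In the *instance and label dependent noise* (ILN) model the rate also depends on the features, and the noisy distribution no longer determines the best classifier.

Im and Grigas (2023) studied this model when the two flip probabilities sum to at most $\rho$. For the 0-1 loss and a class of VC dimension $d$, their bound for empirical risk minimization (ERM) is $3\rho+O(\sqrt{d/n})$, and their minimax lower bound is $\rho/16$. They concluded that more elaborate methods are unnecessary. Zhu et al. (2024) reached a similar conclusion under a different condition on the noise. Their lower bound includes an estimation term of order $n^{-1/2}$.

Randomization is known to help in related models. Under malicious noise of rate $\rho$, no learner has error below $\rho/(2(1-\rho))$ (Cesa-Bianchi et al., 1999). Blanc (2026) comes within $\varepsilon$ of this value using $O(d/\varepsilon^2)$ samples, and shows that mixtures of class members cannot do so. Klivans et al. (2026) give efficient algorithms with optimal error under contamination. For a scalar treatment choice problem, Stoye (2012) showed that sampling error can cease to affect the minimax regret once the ambiguity is large enough. Bousquet and Zhivotovskiy (2021) obtain fast rates by allowing abstention. These results do not determine how quickly the minimax risk of a hypothesis class approaches its limit in the ILN model.

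We answer this question for proper methods. These include ERM and every loss correction, label correction or sample selection method that ends by choosing a member of the class. The table lists some consequences for fixed $\rho<1/2$. Each entry is the minimax expected excess risk minus $\rho/(2(1-\rho))$, and tildes hide powers of $\log n$.

| Class | Proper methods | All methods |
|---|---|---|
| One-sided thresholds | $\tilde O(n^{-1})$ | $\tilde O(n^{-1})$ |
| Two-sided thresholds | $\tilde\Theta(n^{-2/3})$ | $\tilde O(n^{-1})$ |
| Halfspaces in $\mathbb R^\ell$ | $\tilde\Theta(n^{-(\ell+1)/(2\ell+1)})$ | $\tilde O(n^{-(\ell+1)/(2\ell)})$ |

Without noise, ERM attains the worst-case rate $\sqrt{d/n}$, so being proper costs only a constant factor. With ILN, proper methods reach the optimal limit but can need polynomially more data to approach it.

**Organization.** Section 2 describes the setting. Section 3 gives upper bounds for proper and improper estimators and applies them to examples. Section 4 proves the lower bound and deduces the separation. The remaining proofs are in the appendix.

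## 2 Problem setting

Let $P$ be the clean distribution of $(X,Y)\in\mathcal X\times\{-1,+1\}$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. The label is flipped with probability $\rho_Y(X)$, which gives $(X,\tilde Y)\sim\tilde P$. We write $\tau(x)=\mathbb E[\tilde Y\mid X=x]$ and $\mathcal R(f)=\mathbb P(f(X)\neq Y)$. Throughout, $0<\rho\le\rho_0$ for a fixed $\rho_0<1/2$.

**Assumption 2.1.** For every $x$, $\rho_+(x)+\rho_-(x)\le\rho$.

**Assumption 2.2.** The class $\mathcal F\subset\{-1,+1\}^{\mathcal X}$ has VC dimension $d<\infty$ and contains two opposite classifiers $f_0$ and $-f_0$.

The second condition holds, for example, when $\mathcal F$ contains both constants. We call $\mathcal F$ *symmetric* if $\mathcal F=-\mathcal F$. We make the usual measurability assumptions, and $c,C$ denote positive absolute constants.

An estimator $\hat f$ receives $\rho$ and $n$ i.i.d. samples from $\tilde P$, and it may randomize. It is *proper* if $\hat f\in\mathcal F$ always. Define the minimax estimation error
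$$
\mathcal E_n=\inf_{\hat f}\ \sup_{P,\tilde P}\Big\{\mathbb E\,\mathcal R(\hat f)-\inf_{f\in\mathcal F}\mathcal R(f)\Big\}-\frac{\rho}{2(1-\rho)},
$$
where the supremum is over pairs satisfying Assumption 2.1. Let $\mathcal E_n^{\rm prop}\ge\mathcal E_n$ be the same quantity with the infimum restricted to proper estimators.

We first eliminate the clean distribution. Blanc (2026) uses a linearization of the same kind for malicious noise. Put
$$
\Gamma(h;\tilde P,f)=\mathbb E_{\tilde P}\big[\tilde Yf(X)-h(X)\big(\tilde Y+\rho f(X)\big)\big].
$$

**Lemma 1.** *Under Assumption 2.1, all classifiers $h,f$ satisfy*
$$
\mathcal R(h)-\mathcal R(f)\le\frac{\rho+\Gamma(h;\tilde P,f)}{2(1-\rho)}.
$$
*Conversely, given $f$ and any $\tilde P$ with $|\tau|\le1-2\rho$, there is a clean distribution satisfying Assumption 2.1 for which equality holds for every $h$.*

When $\tau=0$, the values of $\Gamma$ at $f_0$ and $-f_0$ sum to zero. Hence $\mathcal E_n\ge0$.

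The lemma also shows that ERM misses the irreducible error by a factor of two. Put all the mass on one point, and take $f=f_0$ and $\tau=-\varepsilon f_0$ for a small $\varepsilon>0$. The excess risk of ERM then tends to $(\rho-\varepsilon)/(1-\rho)$.

## 3 Risk of proper and improper estimators

### 3.1 Upper bound analysis

Our complexity measure is the Gaussian version of the offset complexity of Liang et al. (2015), applied to the convex hull:
$$
\mathcal G_n=\max_{x_1,\dots,x_n\in\mathcal X}\ \mathbb E\max_{u\in\operatorname{conv}\mathcal F}\ \frac1n\sum_{i=1}^n\Big(\xi_iu(x_i)-\frac\rho2u(x_i)^2\Big).
$$
Here the $\xi_i$ are independent standard Gaussians, and points may repeat.

The proper estimator fits the rescaled labels by least squares,
$$
\hat u\in\operatorname*{argmin}_{u\in\operatorname{conv}\mathcal F}\ \sum_{i=1}^n\big(u(X_i)-\tilde Y_i/\rho\big)^2,\tag{1}
$$
and draws $\hat f\in\mathcal F$ from a mixture with mean $\hat u$.

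**Theorem 1.** *Under Assumptions 2.1 and 2.2, this estimator has expected excess risk at most $\rho/(2(1-\rho))+4\pi\mathcal G_n$. In particular, $\mathcal E_n^{\rm prop}\le4\pi\mathcal G_n$.*

For improper estimators we use the determinant bound of Lovász et al. (1986). Let
$$
D_s=\max_{f_1,\dots,f_s\in\mathcal F,\ x_1,\dots,x_s\in\mathcal X}\big|\det\big(f_i(x_j)\big)\big|^{1/s},\qquad D(k)=\max_{s\le k}D_s.
$$

**Theorem 2.** *Under Assumptions 2.1 and 2.2, there is a constant $C_d$, depending only on $d$, such that*
$$
\mathcal E_n\le C_d\,\frac{D(\lceil n\rho^2\rceil)\,\log^4(en)}{n\rho}.
$$

This estimator comes from the minimax theorem, and we do not claim that it is efficient.

### 3.2 Applications

The next lemma lets us compare the two bounds.

**Lemma 2.** *Let $k=n\rho^2$. For every integer $r\ge1$,*
$$
n\rho\,\mathcal G_n\le r+C\,D(r)\log(er)\sqrt{kd\log(en)/r}.
$$
*If $\mathcal F$ is symmetric, then for every $s\le n$,*
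$$
n\rho\,\mathcal G_n\ge\frac{c}{\log(es)}\min\big\{s,\ D_s\sqrt{k/s}\big\}.
$$

We use three facts about discrepancy.

- For a matrix with $N\ge2$ rows and $s\ge2$ columns, let $\Delta$ be the maximum of $|\det B|^{1/j}$ over all $j$ and all $j\times j$ submatrices $B$. The hereditary discrepancy lies between $\Delta/2$ and $C\Delta\sqrt{\log N\log s}$ (Lovász et al., 1986; Jiang and Reis, 2022).
- A set system with shatter function $O(s^\ell)$, $\ell>1$, has discrepancy $O(s^{1/2-1/(2\ell)})$ on $s$ points (Matoušek, 1995).
- Halfspaces in $\mathbb R^\ell$ attain this order (Alexander, 1990).

Also, an infinite class has $D_s\ge1$ for every $s$, because a space of dimension $r$ contains at most $2^r$ sign vectors.

**Example 3.1 (halfspaces).** Let $\mathcal F$ consist of the open and closed affine halfspaces of $\mathbb R^\ell$, and put $\alpha=\frac12-\frac1{2\ell}$. For $\ell\ge2$, the facts above give
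$$
s^\alpha/\log(es)\lesssim D(s)\lesssim s^\alpha.
$$
Consequently $D(s)$ is attained at a size within a polylogarithmic factor of $s$. For $\ell=1$, alternating signs have bounded discrepancy, so $1\le D_s\le C$. For $k=n\rho^2\ge1$, Lemma 2 with sizes near $k^{\ell/(2\ell+1)}$ and Theorem 2 give
$$
\mathcal G_n=\tilde\Theta\big(\rho\,k^{-\frac{\ell+1}{2\ell+1}}\big),\qquad \mathcal E_n=\tilde O\big(\rho\,k^{-\frac{\ell+1}{2\ell}}\big).
$$

**Example 3.2 (one-sided thresholds).** Let $\mathcal F$ consist of the nondecreasing classifiers on $\mathbb R$. Its convex hull lies in the monotone cone. The projection of a standard Gaussian vector onto that cone has expected squared norm $\sum_{i\le n}1/i$ (Amelunxen et al., 2014). Therefore $\mathcal G_n\le\log(en)/(2n\rho)$.

## 4 Lower bound analysis

Our main result shows that Theorem 1 is nearly tight for each individual class.

**Theorem 3.** *There is a constant $C_0$, depending only on $\rho_0$, with the following property. Let $\Lambda=C_0\,d\log(en)$. Under Assumptions 2.1 and 2.2, for all $n$ and all $\rho\le\rho_0$,*
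$$
\mathcal E_n^{\rm prop}\ \ge\ \Lambda^{-40}\,\mathcal G_n-\frac1{n\rho}.
$$

We have not optimized the exponent $40$. Together with the examples, the theorem gives the table in Section 1. In particular, increasing thresholds and decreasing thresholds each have proper rate $\tilde O(1/n)$, while their union has proper rate $\tilde\Theta(n^{-2/3})$.

**Corollary 4.1.** *Fix $\rho$. Let $\mathcal F$ be any infinite symmetric VC class, and let $\alpha=\limsup_s\log D_s/\log s$. Then $0\le\alpha<1/2$ and*
$$
\limsup_{n\to\infty}\frac{\log\mathcal E_n^{\rm prop}}{\log n}=-\frac{2-2\alpha}{3-2\alpha},\qquad\text{whereas}\qquad\mathcal E_n\le n^{-(1-\alpha)+o(1)}.
$$
*The improper exponent is therefore strictly better. Moreover, $\mathcal E_n^{\rm prop}=\tilde\Omega(n^{-2/3})$.*

*Proof.* The range of $\alpha$ follows from the facts in Section 3.2 and Sauer's lemma. For the proper upper bound, use Theorem 1 and Lemma 2 with $r=\lceil n^{1/(3-2\alpha)}\rceil$. For the lower bound, take a sequence along which $D_s=s^{\alpha+o(1)}$, put $n=\lceil s^{3-2\alpha}\rceil$, and use Lemma 2 and Theorem 3. The choice $s=\lceil n^{1/3}\rceil$ and the bound $D_s\ge1$ give the last claim. Theorem 2 bounds $\mathcal E_n$. ∎

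### 4.1 Proof of Theorem 3

We build a Gaussian prior from the linear part of the least squares map. The prior retains directions that least squares fits only partly. A mixture of classifiers can correlate with these directions, but a classifier chosen from the data obtains only a small fraction of that correlation.

Throughout, $C_0$ is sufficiently large. Since $\mathcal E_n^{\rm prop}\ge0$, we may assume that $n\rho\mathcal G_n\ge\Lambda^{40}$.

Fix points $x_1,\dots,x_n$ attaining $\mathcal G_n$. Let $E$ be the space of real functions on this point set, with inner product $\langle a,a'\rangle=\sum_{i=1}^na(x_i)a'(x_i)$. Let $Z$ be a standard Gaussian vector in $E$. We identify classifiers with their restrictions. There are $N\le(en)^d$ of these, and $K\subset E$ denotes their convex hull.

For a compact convex set $A\ni0$, put
$$
\Phi(A)=\mathbb E\max_{y\in A}\{\langle Z,y\rangle-\|y\|^2/2\},
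$$
so that $\Phi(\rho K)=n\rho\mathcal G_n$. The maximizer $y$ is the projection of $Z$ onto $A$, and it satisfies $\langle Z-y,y\rangle\ge0$. Hence
$$
\mathbb E\|y\|^2\le2\Phi(A),\qquad\mathbb E\langle Z-y,y\rangle\le\Phi(A)\le n/2.\tag{2}
$$

We first reserve a point that can hold unused probability mass.

**Lemma 3.** *There is $x_0\in\{x_1,\dots,x_n\}$ with the following property. Let $Tu=u-u(x_0)f_0(x_0)f_0$ and $K_0=\frac12TK$. Then $0\in K_0\subset K$, every member of $K_0$ vanishes at $x_0$, and $\Phi(\rho K_0)\ge(\Phi(\rho K)-2)/8$.*

Put $\omega=\Lambda^{-9}$ and $R=\Phi((\rho/\omega)K_0)$. Dilates of $K_0$ are nested, so
$$
n/2\ \ge\ R\ \ge\ n\rho\mathcal G_n/9\ \ge\ \Lambda^{39}.\tag{3}
$$
For $p\in(0,1]$, write $q=p\rho/\omega$ and let $y_p$ be the projection of $Z$ onto $qK_0$. Its mean and linear part are
$$
\bar y_p=\mathbb Ey_p,\qquad J_pz=\mathbb E[y_p\langle Z,z\rangle].
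$$

**Lemma 4.** *Each $J_p$ is symmetric, $0\preceq J_p\preceq I$, and $\|\bar y_p\|^2+\|J_p\|_F^2\le2R$. Furthermore:*

*(a) Every $y\in qK_0$ satisfies $\|(I-J_p)y\|\le\Lambda(3R+\langle\bar y_p,y\rangle)$.*

*(b) Let $u^*=(\bar y_p+J_pZ/\Lambda)/q$. Then $\mathbb Eu^*(x)^2\le1$ for each $x$, and some function $u=u(Z)\in K_0$ satisfies $\mathbb E\|u-u^*\|_\infty\le4Ne^{-\Lambda/2}$.*

*(c) Either $\operatorname{tr}(J_1(I-J_1))\ge R/2$, or $\operatorname{tr}(J_p^2(I-J_p))\ge R/\Lambda^2$ for some $p$.*

*Proof of Theorem 3.* In the first case of (c), take $p=1$ and $H=I-J_1$. In the second, take the given $p$ and $H=J_p(I-J_p)$. Write $J=J_p$ and $\bar y=\bar y_p$. In both cases $\operatorname{tr}(JH)\ge R/\Lambda^2$. For $f\in\mathcal F$, let $y_f=qTf/2$. The convex hull of these vectors is $qK_0$.

**Step 1: removing influential points.** Let $e_x\in E$ represent evaluation at $x$, so $\|e_x\|\le1$. Call $x$ *exceptional* if $\langle e_x,Je_x\rangle>p^2$. Let $Q$ be the orthogonal projection that sets exceptional coordinates to zero. Let $n_e$ count the indices $i$ for which $x_i$ is exceptional, and put $\delta=q\sqrt{n_e}$.

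Every $f$ has $\|(I-Q)y_f\|\le\delta$. The Gaussian maximal inequality gives
$$
\omega^2\delta^2\le n_ep^2\le\operatorname{tr}((I-Q)J)=\mathbb E\langle Z,(I-Q)y_p\rangle\le\delta\sqrt{2\log N}.
$$
Thus $\delta\le\Lambda^{37/2}\le\sqrt R$ and $\operatorname{tr}((I-Q)J)\le\Lambda^{19}$. Using $0\preceq JH\preceq J$ and Lemma 4(a), we obtain
$$
\operatorname{tr}(QJH)\ge\frac R{2\Lambda^2},\qquad\|HQy_f\|\le\Lambda\big(6R+\langle\bar y,Qy_f\rangle\big).\tag{4}
$$
At a non-exceptional point, $\|Je_x\|^2\le\langle e_x,Je_x\rangle\le p^2$. For either choice of $H$, such points therefore satisfy
$$
|(Jz)(x)|\le p\|z\|,\qquad|(Hz)(x)|\le p\|z\|\qquad\text{for all }z\in E.\tag{5}
$$

**Step 2: the prior.** The marginal $\mu$ gives mass $p^2/(2n)$ to each non-exceptional $x_i$, counted with multiplicity, and puts the rest on $x_0$. In particular, $\mu(x_0)\ge1/2$.

For $a\in E$, let $a^\sharp$ equal $a$ away from $x_0$, and set
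$$
a^\sharp(x_0)=-\frac{f_0(x_0)}{\mu(x_0)}\int_{x\ne x_0}af_0\,d\mu.
$$
Then $|a^\sharp(x_0)|\le\|Qa\|_\infty$. For every $h\in E$,
$$
\int a^\sharp h\,d\mu=\frac{p^2}{2n}\langle a,QTh\rangle,\qquad n\int(a^\sharp)^2d\mu\le p^2\|a\|^2.\tag{6}
$$

Let $t=1/(8\Lambda^3)$ and $b=4\omega\Lambda^2$. On the support of $\mu$, define
$$
s=\frac\omega p(HZ-b\bar y)^\sharp,\qquad\tau^*=s-\rho tu^*.
$$
Let $\tau$ be $\tau^*$ clipped to $[-\kappa,\kappa]$, where $\kappa=1/2-\rho_0$. The pair $(\mu,\tau)$ determines $\tilde P$. Given $Z$, draw the comparator $f\in\mathcal F$ with mean $tu(Z)\in K$, independently of the sample. The converse in Lemma 1 applies to every pair $(\tilde P,f)$ so obtained.

The derivative of $\tau^*$ with respect to $Z$ in direction $z$ is
$$
\partial_z\tau^*=\frac\omega p\big((Hz)^\sharp-tJz/\Lambda\big).
$$
Since $(Jz)(x_0)=0$, equations (5) and (6) imply
$$
|\partial_z\tau^*|\le2\omega\|z\|\ \text{ on the support of }\mu,\qquad n\int(\partial_z\tau^*)^2d\mu\le4\omega^2\|z\|^2.\tag{7}
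$$
The same bounds hold almost everywhere for $\partial_z\tau$. Each $\tau^*(x)$ is Gaussian, with standard deviation at most $2\omega$ and mean at most $b+t$ in absolute value. Hence $\mathbb E(\tau(x)-\tau^*(x))^2\le e^{-\Lambda}$.

Now fix any proper estimator $\hat f$. Averaging over the comparator gives
$$
\mathbb E\Gamma=\mathbb E\int\{t\tau u-(\tau+\rho tu)\hat f\}\,d\mu.
$$
Replace $u$ by $u^*$, and then $\tau$ by $\tau^*$. By Lemma 4(b) and Cauchy–Schwarz, the total change is at most $6Ne^{-\Lambda/2}\le1/n$. Therefore
$$
\mathbb E\Gamma\ge\mathbb E\int\big(tsu^*-\rho t^2(u^*)^2\big)d\mu-\mathbb E\int s\hat f\,d\mu-\frac1n.\tag{8}
$$

**Step 3: the comparator's term.** Put $\lambda=\omega^2/(2n\rho)$. By (4), (6) and $Tu^*=u^*$, the first expectation in (8) is at least
$$
\lambda\Big\{\frac t\Lambda\operatorname{tr}(QJH)-tb\|\bar y\|^2-t^2\big(\|\bar y\|^2+\|J\|_F^2\big)\Big\}\ \ge\ \lambda R\Big\{\frac t{2\Lambda^3}-2tb-2t^2\Big\}.\tag{9}
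$$

**Step 4: the estimator's term.** Put $z_f=HQy_f$. By (6),
$$
\int s\hat f\,d\mu=2\lambda\big\{\langle Z,z_{\hat f}\rangle-b\langle\bar y,Qy_{\hat f}\rangle\big\}.\tag{10}
$$
We integrate by parts, as in the proof of the van Trees inequality (Gill and Levit, 1995). The probability $\mathbb P(\hat f=f\mid Z)$ is a polynomial in the values of $\tau$, so it is Lipschitz in $Z$. Applying Gaussian integration by parts for each $f$ and summing gives
$$
\mathbb E\langle Z,z_{\hat f}\rangle=\mathbb E\,\Xi(z_{\hat f}),\qquad\Xi(z)=\sum_{i=1}^n\frac{\tilde Y_i\,\partial_z\tau(X_i)}{1+\tilde Y_i\tau(X_i)}.
$$

Fix $z\ne0$ and condition on $Z$. By (7) and $|\tau|\le1/2$, the variable $\Xi(z)/(4\omega\|z\|)$ is a sum of independent centered terms bounded by one, with total variance at most one. Its exponential has mean at most $e$. Consequently
$$
\mathbb E\big(\Xi(z)-4\omega\Lambda\|z\|\big)_+\le4\omega\|z\|e^{1-\Lambda}.
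$$
Sum this over the $N$ vectors $z_f$, whose norms are at most $q\sqrt n\le n^{3/2}$. By (4),
$$
\mathbb E\,\Xi(z_{\hat f})\le4\omega\Lambda\,\mathbb E\|z_{\hat f}\|+\omega\le7bR+b\,\mathbb E\langle\bar y,Qy_{\hat f}\rangle.
$$
Thus the expectation of (10) is at most $14\lambda bR$.

**Step 5: conclusion.** We have $t/(2\Lambda^3)-2t^2=1/(32\Lambda^6)$ and $2tb+14b\le64\Lambda^{-7}$. Equations (8) and (9) now give
$$
\mathbb E\Gamma\ge\frac{\lambda R}{64\Lambda^6}-\frac1n=\frac{R}{128\Lambda^{24}\,n\rho}-\frac1n>0.
$$
By Lemma 1, $\mathcal E_n^{\rm prop}$ is at least half of this quantity. The theorem follows from (3). ∎

## 5 Conclusion

For the expected 0-1 risk in the ILN model, both terms of the ERM guarantee can be improved. Least squares on rescaled labels reaches the optimal irreducible error. Up to logarithms and an additive $1/(n\rho)$, no proper method approaches that error faster. For every infinite symmetric VC class, improper methods have a strictly better exponent.

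These results assume that $\rho$ is known, and they make no high-probability claim. The exact logarithmic factors and an efficient version of the improper estimator remain open.

## A Proofs

Symbols introduced within a proof are local to that proof.

### A.1 Proof for Lemma 1

Write $m=2\eta-1$. Then $\tau=(1-\rho_+-\rho_-)m+\rho_--\rho_+$, so
$$
|\tau-(1-\rho)m|\le(\rho-\rho_+-\rho_-)+\rho_++\rho_-=\rho.
$$
The inequality follows from $\mathcal R(h)-\mathcal R(f)=\frac12\mathbb E[m(f-h)]$ and $|f-h|=1-fh$.

For the converse, take $m=(\tau+\rho f)/(1-\rho)\in[-1,1]$, with $\rho_+=\rho\mathbf 1\{f=1\}$ and $\rho_-=\rho\mathbf 1\{f=-1\}$. ∎

### A.2 Proof for Theorem 1

Let $\mathsf P$ and $\mathsf P_n$ denote population and sample averages under the noisy distribution. Fix $f\in\mathcal F$. Optimality in (1) gives $\mathsf P_n[(\tilde Y-\rho\hat u)(f-\hat u)]\le0$. With $\phi(u)=(\tilde Y+\rho f)u-\rho u^2/2$, it follows that
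$$
\Gamma(\hat u;\tilde P,f)\le(\mathsf P-\mathsf P_n)(\tilde Yf)+(\mathsf P_n-\mathsf P)\phi(\hat u)-\frac\rho2(\mathsf P_n+\mathsf P)\hat u^2.
$$
The first term has mean zero. Symmetrization with independent signs $\sigma_i$ bounds the mean of the rest by
$$
2\,\mathbb E\sup_{u\in\operatorname{conv}\mathcal F}\frac1n\sum_i\Big(\sigma_i\phi_i(u(X_i))-\frac\rho2u(X_i)^2\Big).
$$

Each $\phi_i$ is 2-Lipschitz on $[-1,1]$. The contraction inequality holds with an arbitrary additive function inside the supremum (Meir and Zhang, 2003), so we may replace $\sigma_i\phi_i(u)$ by $2\sigma_iu$. Jensen's inequality then replaces $2\sigma_i$ by $\sqrt{2\pi}\,\xi_i$.

Since $0\in\operatorname{conv}\mathcal F$, the function $u/\sqrt{2\pi}$ also lies in the convex hull. The display is therefore at most $4\pi\mathcal G_n$. Finally, $\Gamma$ is affine in its first argument, so Lemma 1 applies to $\hat f$ with the same bound. ∎

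### A.3 Proof for Theorem 2

We need an approximate factorization. Its proof adapts the Cauchy–Binet and trace norm arguments of Matoušek et al. (2020).

**Lemma 5.** *Let $\mathcal X$ be finite, let $\nu$ be a distribution on $\mathcal X$, and let $r\ge1$ be an integer. Put $\gamma=4D(r)(3+\log r)$. There are vectors $v_x,a_g\in\mathbb R^{\mathcal F}$ such that, for all $x\in\mathcal X$ and $g\in\mathcal F$,*
$$
\|v_x\|\le1,\qquad\|a_g\|\le\gamma,\qquad\int\big(g(x)-\langle a_g,v_x\rangle\big)^2d\nu\le\gamma^2/r.
$$

*Proof.* Write $D=D(r)$ and $\theta=(eD/r)^2$. For distributions $\pi$ on $\mathcal F$ and $\nu'$ on $\mathcal X$, put $w=(\nu+\nu')/2$ and $A_{gx}=\sqrt{\pi_gw_x}\,g(x)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M=A^\top A$, padded with zeros, and put $M'=AA^\top$.

For $s\le r$, Cauchy–Binet bounds the elementary symmetric polynomial $e_s(\lambda)$ by $D^{2s}/(s!)^2$. Hence $\lambda_s\le(eD/s)^2$. If $\ell=\sum_{s>r}\lambda_s$ exceeds $r\theta$, choosing $r$ distinct tail indices in succession shows that $r!\,e_r(\lambda)\ge(\ell-r\theta)^r$. Thus $\ell\le2r\theta$, and
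$$
\sum_s\frac{\lambda_s}{\sqrt{\lambda_s+\theta}}\le N_0:=eD(3+\log r).
$$

Choose $(\pi,\nu')$ to maximize $\sum_s(\sqrt{\lambda_s+\theta}-\sqrt\theta)$. Let $b_g=(\sqrt{w_x}g(x))_x$ and $c_x=(\sqrt{\pi_g}g(x))_g$. Then $M=\sum_g\pi_gb_gb_g^\top$ and $M'=\sum_xw_xc_xc_x^\top$. The first-order conditions and $\nu'\le2w$ give, for all $g$ and $x$,
$$
b_g^\top(M+\theta I)^{-1/2}b_g\le N_0,\qquad c_x^\top(M'+\theta I)^{-1/2}c_x\le2N_0.
$$
Set
$$
v_x=(2N_0)^{-1/2}(M'+\theta I)^{-1/4}c_x,\qquad a_g=(2N_0)^{1/2}A(M+\theta I)^{-3/4}b_g.
$$
Then $\|v_x\|\le1$ and $\|a_g\|^2\le2N_0^2\le\gamma^2$. The squared residual under $w$ equals $\theta^2b_g^\top(M+\theta I)^{-2}b_g$, which is at most $\sqrt\theta N_0$. Since $\nu\le2w$ and $2\sqrt\theta N_0\le\gamma^2/r$, the lemma follows. ∎

*Proof of Theorem 2.* We write $Y$ for the noisy label.

**Step 1: reduction to a finite Bayesian problem.** Use half of the features to select one member of $\mathcal F$ for each pattern on those features. For every fixed $f$, the representative with the same pattern has expected disagreement at most $Cd\log(en)/n$ with $f$ (Blumer et al., 1989). Replacing $f$ by it changes $\Gamma$ by at most three times that amount.

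The representatives partition $\mathcal X$ into at most $(en)^{C_d}$ cells, because the dual VC dimension is below $2^{d+1}$ (Assouad, 1983). We treat the cells as points. It therefore suffices, for finite $\mathcal X$ and $\mathcal F$, to achieve
$$
\sup_{\tilde P,f}\mathbb E\Gamma\le C\,\frac{D(\lceil n\rho^2\rceil)\,L\log^3(en)}{n\rho},\qquad L=\log(en|\mathcal X||\mathcal F|).\tag{11}
$$

Randomized estimators correspond to $[-1,1]$-valued functions of the sample and the test point. These form a compact convex set on which $\mathbb E\Gamma$ is affine. By the minimax theorem, we may fix a finitely supported prior on $(\tilde P,f)$. Given this pair, let $(X_j,Y_j)_{j\le n+1}$ be i.i.d. The optimal Bayes value is, for any $j$,
$$
\Gamma^*=\mathbb E[Y_jf(X_j)]-\mathbb E|s_j^*|,\qquad s_j^*=\mathbb E\big[Y_j+\rho f(X_j)\mid X_j,(X_i,Y_i)_{i\ne j}\big].
$$

**Step 2: revealing the data.** Let $\epsilon=10^{-3}$ and $B=\lceil\log_2(2n)\rceil$. A *batch* consists of $m$ consecutive indices, an *epoch* of $B+1$ batches, and a *stage* of two epochs. We use $\lceil C\log(en)\rceil$ stages and take $m$ as large as possible. Since (11) is trivial for bounded $n$, we may assume $m\ge cn/\log^2(en)$.

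Let $\mathcal A_j$ be generated by all features through the end of the epoch containing $j$, together with the labels before $j$. Define
$$
t_j=\mathbb E[Y_j\mid\mathcal A_j],\qquad u_j=\mathbb E[f(X_j)\mid\mathcal A_j],\qquad s_j=t_j+\rho u_j,\qquad e_j=Y_j-t_j.
$$
We have $s_j=\mathbb E[s_j^*\mid\mathcal A_j]$ and $\mathbb E[t_jf(X_j)]=\mathbb E[s_j^*u_j]-\rho\mathbb Eu_j^2$. Hence
$$
\Gamma^*\le\mathbb E[e_jf(X_j)]-S_j,\qquad S_j:=\mathbb E\big[|s_j^*|(1-|u_j|)\big]+\rho\mathbb Eu_j^2\in[0,2].\tag{12}
$$

We use an information bound in the style of Russo and Zou (2016). If $\phi_j(g)$ is $\mathcal A_j$-measurable for each $g\in\mathcal F$, then over any batch
$$
\frac1m\sum_j\mathbb E[e_j\phi_j(f)]\le\Big(\frac{2L}m\cdot\frac1m\sum_j\mathbb E\phi_j(f)^2\Big)^{1/2}.\tag{13}
$$
Indeed, Pinsker's inequality gives $\mathbb E(\mathbb E[e_j\mid\mathcal A_j,f])^2\le2I(f;Y_j\mid\mathcal A_j)$. These mutual informations sum to at most $L$, and Cauchy–Schwarz gives (13).

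Put $r=\lfloor\epsilon^2\rho^2m/(20L)\rfloor$. If $r=0$, then (12) and (13) give $\Gamma^*\le\sqrt{2L/m}\le CL/(m\rho)$. We may therefore assume $r\ge1$.

**Step 3: choosing features.** Some $i<m$ has $I(f;X_{i+1}\mid X_{\le i})\le L/m$. Apply Lemma 5 to the conditional law $\nu$ of $X_{i+1}$ given $X_{\le i}$. Let $\nu_f$ be this law given $f$ as well. Pointwise,
$$
\nu_f\le2\nu+2(\sqrt{\nu_f}-\sqrt\nu)^2,
$$
and $\sum_x(\sqrt{\nu_f}-\sqrt\nu)^2\le\mathrm{KL}(\nu_f\|\nu)$. The residuals are bounded by $2\gamma$. Thus, for $j>m$,
$$
\mathbb E\big(f(X_j)-\langle a_f,v_{X_j}\rangle\big)^2\le2\gamma^2/r+8\gamma^2L/m\le3\gamma^2/r.\tag{14}
$$

**Step 4: choosing a stage.** For each stage after the first, let $S=\min_iS_i$ and $U=\max_i\mathbb Eu_i^2$, where $i$ ranges over earlier stages. Some stage satisfies, at all its indices $j$,
$$
S_j\ge S/2-1/n,\qquad\mathbb Eu_j^2\le U+\epsilon(U+1/n).
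$$
Otherwise every stage would halve $S+2/n$ or multiply $U+1/n$ by at least $1+\epsilon$. This can happen only $O(\log(en))$ times. Fix such a stage.

For an earlier index $i$, write $u_i=\mathsf u_i(X_i)$, where the function $\mathsf u_i$ depends on the data in $\mathcal A_i$ other than $X_i$. Exchange observations $i$ and $j$. This shows that $(\mathsf u_i(X_j),s_j^*)$ has the law of $(u_i,s_i^*)$, and that $\mathsf u_i(X_j)$ is a conditional expectation of $u_j$.

Let $W=\{x:|\mathsf u_i(x)|\le1/2\}$ for an index $i$ attaining $S$. Let $u^\circ=\mathsf u_{i'}$ for an index $i'$ attaining $U$. For every $j$ in our stage,
$$
\mathbb P(X_j\notin W)\le\frac{4S}\rho,\qquad\mathbb E[|s_j|\mathbf 1_W(X_j)]\le2S,\tag{15}
$$
$$
\mathbb E(u_j-u^\circ(X_j))^2=\mathbb Eu_j^2-U\le\epsilon\Big(U+\frac1n\Big),\qquad S_j\ge\frac S4+\frac{\rho U}2-\frac1n.\tag{16}
$$
From now on, replace $v_x$ by $v_x\mathbf 1_W(x)$.

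**Step 5: a good event.** Name two batches of the stage's first epoch $*$ and $-$. Number the batches of its second epoch $0,\dots,B$. Let $\Sigma_p$ be the average of $v_{X_j}v_{X_j}^\top+I/r$ over batch $p$. Put
$$
M=\tfrac43\Sigma_*,\qquad\psi_x=M^{-1/2}v_x,\qquad[z]_p=\frac1m\sum_{j\in p}z_j\psi_{X_j},\qquad\|z\|_p^2=\frac1m\sum_{j\in p}z_j^2.
$$
A function $z$ on $\mathcal X$ is read as $z_j=z(X_j)$. Note that $\|\psi_x\|^2\le r$.

Let $N_p=I-M^{-1/2}\Sigma_pM^{-1/2}$ if this matrix lies between $0$ and $I/2$, and let $N_p=0$ otherwise. Put $\Pi_p=N_1\cdots N_p$ and $\Pi_0=I$.

An average of $m$ i.i.d. positive semidefinite matrices of size $|\mathcal F|$, with mean $I$ and norm at most $r+1$, is within $1/7$ of $I$ except with probability $2|\mathcal F|e^{-m/(147(r+1))}$ (Tropp, 2012). Apply this after whitening, conditionally on $\tilde P$ and the earlier stages. Outside an event of probability $Cn^{-9}$, every batch in the stage has $M/2\preceq\Sigma_p\preceq M$. On this event the first definition of $N_p$ applies, and $\|[z]_p\|\le\|z\|_p$ for every $z$.

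After discarding another event of probability $Cn^{-9}$, the following bounds hold for all $x$ and all applicable $p$:
$$
|\langle[e]_p,\psi_x\rangle|\le\epsilon\rho,\qquad|[e]_0^\top\Pi_p\psi_x|\le2^{-p}\epsilon\rho,\qquad|\langle[Y]_p-[Y]_-,\psi_x\rangle|\le2\epsilon\rho.\tag{17}
$$
For the first two, use Azuma–Hoeffding. The coefficients of the $e_j$ are known once the epoch's features are revealed. On the matrix event their squares sum to at most $r/m$ and $4^{-p}r/m$, respectively.

For the third, pair the observations of the two batches. Given $\tilde P$ and $\psi$, the paired differences are independent and symmetric. On the matrix event their squares, including the factor $1/m$, sum to at most $4r/m$. Apply Hoeffding's inequality to their signs. Each of these deviations has probability at most $2e^{-10L}$, so a union bound proves (17).

All variables estimated below are bounded by $Cn^2$, and $\rho\ge n^{-1/2}$. The discarded events therefore contribute $O(1/n)$ to the final bound. We omit these contributions until the last display.

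**Step 6: the residual.** Put $\hat a_g=\sum_{p=1}^B\Pi_{p-1}[g]_p$ and $\phi_j(g)=g(X_j)-\langle\hat a_g,\psi_{X_j}\rangle$. Then
$$
\frac1m\sum_{j\in0}e_jf(X_j)=\frac1m\sum_{j\in0}e_j\phi_j(f)+\sum_{p=1}^B[e]_0^\top\Pi_{p-1}[f]_p.\tag{18}
$$
Let $\zeta_g=g\mathbf 1_W-\langle a_g,v\rangle$ and $a_g'=M^{1/2}a_g$. On the good event,
$$
[g]_p=(I-N_p)a_g'-r^{-1}M^{-1/2}a_g+[\zeta_g]_p.
$$
The first terms telescope, since $\sum_p\Pi_{p-1}(I-N_p)=I-\Pi_B$. Hence
$$
\|\hat a_g-a_g'\|\le2^{1-B}\gamma+\sum_{p=1}^B2^{1-p}\big(\gamma/\sqrt r+\|\zeta_g\|_p\big).
$$
By (14) and (15), the root mean square of $\phi_j(f)$ over batch $0$ is at most $2\sqrt{S/\rho}+C\gamma/\sqrt r$. Each $\phi_j(g)$ is $\mathcal A_j$-measurable. Thus (13) bounds the mean of the first term on the right of (18) by
$$
S/8+C\gamma L/(m\rho).\tag{19}
$$

**Step 7: the fitted part.** Fix $p\ge1$. Conditioning on $\mathcal A_j$ for each $j$ in batch $p$ gives
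$$
\rho\,\mathbb E\,[e]_0^\top\Pi_{p-1}[f]_p=\mathbb E\,[e]_0^\top\Pi_{p-1}[s]_p-\mathbb E\,[e]_0^\top\Pi_{p-1}[Y]_p.\tag{20}
$$
By (15) and (17), the first term on the right is at most $2^{1-p}\cdot2\epsilon\rho S$.

For the second, condition on $\tilde P$ and all data before the second epoch. The vectors $[Y]_0-[t]_-$ and $[Y]_p-[t]_-$ and the matrices $N_1,\dots,N_{p-1}$ are then independent. The two vectors have the same mean, and the matrices have the same positive semidefinite mean. Therefore
$$
\mathbb E\,([Y]_0-[t]_-)^\top\Pi_{p-1}([Y]_p-[t]_-)\ge0.
$$
Write $\Delta_p=[t]_p-[t]_-$. Both $[e]_0^\top\Pi_{p-1}[t]_-$ and $\Delta_0^\top\Pi_{p-1}[e]_p$ have mean zero, because the $e_j$ are martingale differences. Expanding the last display gives
$$
-\mathbb E\,[e]_0^\top\Pi_{p-1}[Y]_p\le\mathbb E\,\Delta_0^\top\Pi_{p-1}\Delta_p\le2^{1-p}\max_{0\le p'\le B}\mathbb E\|\Delta_{p'}\|^2.
$$

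Since $t=Y-e$, equation (17) gives $|\langle\Delta_p,\psi_x\rangle|\le4\epsilon\rho$ for $0\le p\le B$. Since also $t=s-\rho u$,
$$
\|\Delta_p\|^2\le\frac{8\epsilon\rho}m\sum_{j\in p\,\cup\,-}|s_j|\mathbf 1_W(X_j)+\rho^2\big\|[u]_p-[u]_-\big\|^2.
$$
Split $u=(u-u^\circ)+u^\circ$. Given $\tilde P$, $u^\circ$ and $\psi$, the two batches are i.i.d., so $\mathbb E\|[u^\circ]_p-[u^\circ]_-\|^2\le2rU/m$. Together with (15) and (16), this gives
$$
\mathbb E\|\Delta_p\|^2\le32\epsilon\rho S+12\epsilon\rho^2(U+1/n).
$$

Summing (20) over $p$ bounds the mean of the last term of (18) by $68\epsilon S+24\epsilon\rho(U+1/n)$. Average (12) over batch $0$, and use (16) and (19):
$$
\Gamma^*\le\frac{C\gamma L}{m\rho}+\Big(\frac18+68\epsilon-\frac14\Big)S+\Big(24\epsilon-\frac12\Big)\rho U+\frac Cn.
$$
Both coefficients in parentheses are negative. Since $r\le n\rho^2$, this proves (11). Lemma 1 completes the proof. ∎

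### A.4 Proof for Lemma 2

We use $E$, $Z$, $K$ and $\Phi$ as defined in Section 4.1, for the points under consideration.

For the upper bound, apply Lemma 5 to the empirical distribution $\nu$ of $x_1,\dots,x_n$. The matrix $\int v_xv_x^\top d\nu$ has trace at most one, so at most $r$ of its eigenvalues exceed $1/r$. The corresponding linear functions of $v_x$ span a subspace of $E$. Every $f\in\mathcal F$ is within distance $2\gamma\sqrt{n/r}$ of that subspace. If $\Pi$ is the projection onto it, then
$$
\langle Z,y\rangle-\|y\|^2/2\le\|\Pi Z\|^2/2+\langle Z,(I-\Pi)y\rangle.
$$
Maximize over $y\in\rho K$, and apply the Gaussian maximal inequality to its at most $(en)^d$ vertices.

For the lower bound, we may assume $D_s\ne0$, and hence $D_s\ge1$. Let $A=(f_i(x_j))$ attain $D_s$, with singular values $\sigma_1\ge\dots\ge\sigma_s$. Put $r=\lceil s/(2\log(es))\rceil$. Since $\sigma_1\le s$,
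$$
D_s^s\le s^{r-1}\sigma_r^{s-r+1},
$$
which gives $\sigma_r\ge D_s/e$.

By symmetry, $K$ contains the image of the unit $\ell_1$ ball under $A^\top$. It therefore contains an $r$-dimensional Euclidean ball of radius $D_s/(e\sqrt s)$. Form $n$ points by repeating each $x_j$ at least $n/(2s)$ times. In the norm of $E$, the set $\rho K$ then contains an $r$-dimensional ball of radius $\beta=D_s\sqrt{k/2}/(es)$.

Choose $y$ of length $\min\{\beta,\sqrt r/2\}$ along the projection of $Z$ onto this subspace. That projection has expected norm at least $\sqrt r/2$, so
$$
\Phi(\rho K)\ge\min\{\beta\sqrt r/4,\ r/8\}.
$$
This proves the claim. ∎

### A.5 Proof for Lemma 3

The set $K$ contains $af_0$ whenever $|a|\le1$, so $K_0\subset K$. Also $Tf_0=0$ and $(Tu)(x_0)=0$.

Let $y$ be the projection of $Z$ onto $\rho K$, and write $\Phi=\Phi(\rho K)$. Choose $x_0$ so that $\zeta=\sqrt n\,|y(x_0)|$ satisfies $\mathbb E\zeta^2\le\mathbb E\|y\|^2$. The vector $y'=Ty/4$ lies in $\rho K_0$, and
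$$
\langle Z,y'\rangle-\frac{\|y'\|^2}2\ge\frac{\langle Z,y\rangle}4-\frac{\zeta\,|\langle Z,f_0\rangle|}{4\sqrt n}-\frac{\|y\|^2+\zeta^2}{16}.
$$
Taking expectations and using (2),
$$
\Phi(\rho K_0)\ge(\Phi-\sqrt{2\Phi})/4\ge(\Phi-2)/8.\qquad∎
$$

### A.6 Proof for Lemma 4

Projection onto a convex set is the gradient of a convex function and is 1-Lipschitz. Gaussian integration by parts gives $J_p=\mathbb E\nabla y_p$. Hence $J_p$ is symmetric and $0\preceq J_p\preceq I$. Bessel's inequality and (2) give
$$
\|\bar y_p\|^2+\|J_p\|_F^2\le\mathbb E\|y_p\|^2\le2R.
$$
Below we use that, for a standard Gaussian $\xi$, both $(|\xi|-a)_+$ and its square have mean at most $e^{-a^2/2}$.

**(a)** Put $\phi=\langle Z-y_p,y\rangle$ and $\phi_0=\langle Z-y_p,y_p\rangle\ge0$. The projection inequality gives $\phi\le\phi_0$. Therefore
$$
\mathbb E|\phi|\le\mathbb E(2\phi_0-\phi)\le2R+\langle\bar y_p,y\rangle.
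$$
Moreover, $(I-J_p)y=\mathbb E[Z\phi]$, and $(\mathbb E\phi^2)^{1/2}\le qn\le n^2$ by (3). For a unit vector $z$, truncating $|\langle Z,z\rangle|$ at $\sqrt\Lambda$ gives
$$
\mathbb E[\langle Z,z\rangle\phi]\le\sqrt\Lambda\,\mathbb E|\phi|+n^2e^{-\Lambda/4}\le\Lambda(3R+\langle\bar y_p,y\rangle).
$$

**(b)** Bessel's inequality and $|y_p(x)|\le q$ give $\mathbb Eu^*(x)^2\le1$.

Write $y_p/q=\sum_f\pi_f(Z)\,Tf/2$ with measurable probability weights. Put $\bar\pi_f=\mathbb E\pi_f$ and $b_f=\mathbb E[\pi_fZ]$. Truncation gives $\|b_f\|\le\sqrt\Lambda\,\bar\pi_f+e^{-\Lambda/2}$, and $\sum_fb_f=0$. We have
$$
u^*=\sum_fw_f\,Tf/2,\qquad w_f=\bar\pi_f+\langle b_f,Z\rangle/\Lambda,\qquad\sum_fw_f=1.
$$
The negative part of each $w_f$ has mean at most $2e^{-\Lambda/2}$. Define $u$ by discarding the negative weights and renormalizing. This changes the weights in $\ell_1$ by twice their total negative part, which proves (b).

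**(c)** We have $\operatorname{tr}J_1=\mathbb E\langle Z,y_1\rangle\ge R$. If $\|J_1\|_F^2\le R/2$, the first alternative holds. Suppose instead that $\|J_1\|_F^2>R/2$.

Adding the projection inequalities at scales $p$ and $p'$ gives
$$
\langle y_p-y_{p'},\ y_p/p-y_{p'}/p'\rangle\le0.
$$
Hence $\|y_p-y_{p'}\|\le|p/p'-1|\,\|y_{p'}\|$. By Bessel's inequality, $J_p$ is locally Lipschitz in $p$, with $\|dJ_p/dp\|_F\le\sqrt{2R}/p$ almost everywhere.

Consider $V(p)=\operatorname{tr}(J_p^2/2-J_p^3/3)$. We have $V(1)\ge\|J_1\|_F^2/6\ge R/12$. At $p_0=1/(4n^{3/2})$, we have $V(p_0)\le q^2n/2\le1/32$. It follows that
$$
\frac R{20}\le V(1)-V(p_0)\le\sqrt{2R}\int_{p_0}^1\|J_p(I-J_p)\|_F\,\frac{dp}p.
$$
Consequently, some $p$ satisfies
$$
\operatorname{tr}\big(J_p^2(I-J_p)\big)\ge\|J_p(I-J_p)\|_F^2\ge\frac{R}{800\log^2(1/p_0)}\ge\frac R{\Lambda^2}.\qquad∎
$$
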